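# A Constant-Step Comparison Approach to Local Convergence of Gradient Descent for Coherent Quantum LQG Control under Gradient Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the line-search gradient descent algorithm of Sichani, Vladimirov and Petersen for coherent quantum linear quadratic Gaussian (CQLQG) control. Their main theorem gives an explicit geometric rate for iterates converging to a local minimum near which the cost has quadratic growth and is dominated by its squared gradient. That theorem, as printed, places no restriction on the threshold which caps the stepsize. We show by a CQLQG counterexample that it is false without one. When the threshold exceeds an explicit bound, we obtain the printed rate, for all values of the Armijo parameters, from one Taylor formula and a comparison with a constant step. This proof has no case distinctions and uses fewer hypotheses on the minimum. A supplementary estimate for smaller thresholds completes the corrected theorem, whose restriction on the threshold is the weakest that can be deduced from the constants in its hypotheses.

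## 1 Introduction

In coherent quantum feedback control, a quantum plant is regulated by another quantum system, with no measurements in the loop. In the linear setting, the controller has to be an open quantum harmonic oscillator, which imposes physical realizability (PR) constraints on its matrices [5]. The coherent quantum LQG (CQLQG) problem [9] asks for a stabilizing PR controller with the smallest mean square cost. The Hamiltonian parameterization [17] turns it into the minimization of a smooth function on an open set, where a symplectic symmetry prevents the minima from being isolated.

Sichani, Vladimirov and Petersen [14,15] proposed a gradient descent algorithm for this problem. Its stepsize is found by Armijo backtracking [2], started from the reciprocal curvature along the gradient (the Cauchy step) capped at a threshold $h_{\max}$. They showed that stabilizing limit points are stationary [15, Theorem 6]. Their main convergence result [15, Theorem 7] asserts, under local growth and nondegeneracy conditions, a geometric rate with the factor
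$$r=1-4f\sigma(1-\sigma)\ell/L .$$
Here, $f$ and $\sigma$ are the Armijo parameters, $\ell$ is the constant of quadratic growth and gradient dominance, and $L$ bounds the Hessian.

The shortest earlier route to such estimates that we know combines a lower bound on the stepsize with the Armijo acceptance inequality and Polyak's gradient dominance argument [11]; see [3, Section 9.3], [10] and [13, Appendix D]. Backtracking from the Cauchy step is studied in [16], where a local rate is obtained for $\sigma<1/2$ and a positive definite Hessian. For the present algorithm, the classical route reaches $r$ only if $2f(1-\sigma)\leqslant\min(1,Lh_{\max})$. Otherwise, steps accepted at the first trial need a separate estimate, which the proof in [15] does not supply.

In the present paper, we obtain the rate without the acceptance inequality. Near a minimum, the cost along the search ray is almost a parabola, and the search does not go beyond its vertex. Every step is therefore at least as good as a suitable constant step, however the line search ends. This yields the factor $r$ in a few lines, for all $f,\sigma\in(0,1)$, provided $Lh_{\max}\geqslant 1-\sqrt{1-4f\sigma(1-\sigma)}$. The ingredients are classical. Comparison with a constant step is the usual treatment of *exact* line search [3,6], and the shape of the parabola underlies relaxed steepest descent for quadratic functions [12]. Our simplification is to apply that comparison to the inexact search.

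A restriction on $h_{\max}$ cannot be avoided, so the statement proved here is a corrected one. Under the hypotheses of [15, Theorem 7], the printed conclusion holds whenever $\ell h_{\max}\geqslant1-\sqrt r$. It fails for every nonterminating run if $Lh_{\max}<1-\sqrt r$, and such runs occur in a CQLQG problem.

The material is arranged as follows. Sections 2–4 fix the notation, the control problem and the algorithm. Section 5 contains the whole of the short proof. Section 6 treats small thresholds, Section 7 gives two examples, and Section 8 concludes. Appendix A constructs the counterexample. No lemma of [15] is used.

## 2 Notation

Matrices and their tuples carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The real symmetric matrices of order $n$ form the space $\mathbb S_n$, and $(\cdot)^*$ is the conjugate transpose. We write $I_n$ for the identity matrix, $\mathscr I$ for the identity operator, and $\mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The Rayleigh quotient of a self-adjoint operator $H$ in a direction $v\ne0$ is $\langle v,Hv\rangle/\|v\|^2$. Also, $x_+:=\max(x,0)$.

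## 3 The Coherent Quantum LQG Control Problem

As in [15], the plant and the controller obey the quantum stochastic differential equations
$$\mathrm dx=Ax\,\mathrm dt+B\,\mathrm dw+E\,\mathrm d\eta,\qquad \mathrm dy=Cx\,\mathrm dt+D\,\mathrm dw,\tag{1}$$
$$\mathrm d\xi=a\xi\,\mathrm dt+b\,\mathrm d\omega+e\,\mathrm dy,\qquad \mathrm d\eta=c\xi\,\mathrm dt+d\,\mathrm d\omega.\tag{2}$$
The vectors $x$, $\xi$ have even dimension $n$ and nonsingular commutation matrices $\Theta_1$ and $\Theta_2=I_{n/2}\otimes\mathbf J$. The noises $w$, $\omega$ have even dimensions $m_1$, $m_2$ and commutation matrices $J_k=I_{m_k/2}\otimes\mathbf J$. The outputs $y$, $\eta$ have dimensions $p_1$, $p_2$, and the fixed matrices $D$, $d$ have orthonormal rows. The plant satisfies the PR conditions
$$A\Theta_1+\Theta_1A^{\mathrm T}+BJ_1B^{\mathrm T}+EdJ_2d^{\mathrm T}E^{\mathrm T}=0,\qquad \Theta_1C^{\mathrm T}+BJ_1D^{\mathrm T}=0.\tag{3}$$
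A PR controller is specified by $u:=(R,b,e)\in\mathbb U:=\mathbb S_n\times\mathbb R^{n\times m_2}\times\mathbb R^{n\times p_1}$ through
$$a=2\Theta_2R-\tfrac12(eDJ_1D^{\mathrm T}e^{\mathrm T}+bJ_2b^{\mathrm T})\Theta_2^{-1},\qquad c=-dJ_2b^{\mathrm T}\Theta_2^{-1}.\tag{4}$$
For given weighting matrices $F$, $G$, the closed-loop matrices are
$$\mathscr A:=\begin{bmatrix}A&Ec\\ eC&a\end{bmatrix},\qquad \mathscr B:=\begin{bmatrix}B&Ed\\ eD&b\end{bmatrix},\qquad \mathscr C:=\begin{bmatrix}F&Gc\end{bmatrix}.\tag{5}$$
On the open set $\mathbb U_0$ where $\mathscr A$ is Hurwitz, the cost to be minimized is
$$\mathscr E(u):=\tfrac12\mathrm{Tr}(\mathscr CP\mathscr C^{\mathrm T})\geqslant0,\qquad \mathscr AP+P\mathscr A^{\mathrm T}+\mathscr B\mathscr B^{\mathrm T}=0,\tag{6}$$
and $\mathscr E:=+\infty$ elsewhere. The equation for $P$ is a nonsingular linear system with coefficients polynomial in $u$, so $\mathscr E$ is smooth on $\mathbb U_0$. Its gradient and Hessian are denoted by $g$ and $\partial_u^2\mathscr E$.

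For a symplectic matrix $\Sigma$ (that is, $\Sigma\Theta_2\Sigma^{\mathrm T}=\Theta_2$), the linear map
$$\mathfrak S_\Sigma(u):=(\Sigma^{-\mathrm T}R\Sigma^{-1},\Sigma b,\Sigma e)\tag{7}$$
amounts to the change of variables $\xi\mapsto\Sigma\xi$ and preserves the cost. The orbit $[u]$ of these maps has the tangent space $\mathscr T(u)=\{\Lambda_\varphi u:\varphi\in\mathbb S_n\}$, where $\Lambda_\varphi:=\partial_\lambda\mathfrak S_{\exp(\lambda\Theta_2\varphi)}|_{\lambda=0}$ is a linear operator on $\mathbb U$. Differentiating the cost along the orbit gives
$$\langle g(u),\Lambda_\varphi u\rangle=0,\qquad u\in\mathbb U_0,\quad\varphi\in\mathbb S_n.\tag{8}$$

## 4 The Gradient Descent Algorithm

The algorithm of [15] has parameters $f,\sigma\in(0,1)$ and $h_{\max}>0$. Starting from $u_0\in\mathbb U_0$, and with $g_k:=g(u_k)$, it sets
$$u_{k+1}:=u_k-s_kg_k,\qquad h_k:=\min\Big(h_{\max},\frac{\|g_k\|^2}{|\langle g_k,\partial_u^2\mathscr E(u_k)g_k\rangle|}\Big),\tag{9}$$
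where the fraction is $+\infty$ if its denominator vanishes. The stepsize $s_k$ is the first of the trials $s=h_k,fh_k,f^2h_k,\ldots$ to pass the Armijo test
$$\mathscr E(u_k)-\mathscr E(u_k-sg_k)\geqslant\sigma s\|g_k\|^2.\tag{10}$$
All small $s$ pass it, because $\sigma<1$.

If $g_k=0$ for some $k$, the sequence stays at a stationary point and every upper bound on its convergence rate holds trivially. From now on, we therefore consider *nonterminating* sequences, for which $g_k\ne0$ for all $k$.

## 5 Convergence of the Gradient Descent Algorithm

For completeness, we first prove [15, Theorem 6], by the standard argument of locally uniform decrease [10].

**Theorem 1** *If $u_*\in\mathbb U_0$ is a limit point of the sequence (9), then $g(u_*)=0$.* □

**PROOF.** Suppose $g(u_*)\ne0$. By continuity, there is $\delta>0$ such that $\|u_k-u_*\|<\delta$ implies $\|g_k\|\geqslant\delta$, $h_k\geqslant\delta$ and
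$$u_k-sg_k\in\mathbb U_0,\qquad \langle g(u_k-sg_k),g_k\rangle\geqslant\sigma\|g_k\|^2\qquad\text{for } 0\leqslant s\leqslant\delta .$$
Integration in $s$ shows that no trial $s\leqslant\delta$ is rejected. Hence $s_k\geqslant f\delta$, and the cost falls by at least $\sigma f\delta^3$. A nonnegative nonincreasing sequence can do so only finitely often, so $u_*$ is not a limit point. ■

Now let $u_*\in\mathbb U_0$ be a local minimum, and put
$$\Delta_k:=\mathscr E(u_k)-\mathscr E(u_*),\qquad \vartheta(u):=\inf_{v\in[u_*]}\|u-v\| .$$
The quadratic growth and gradient dominance conditions on a neighbourhood $\mho\subset\mathbb U_0$ of $u_*$ are
$$\frac\ell2\vartheta(u)^2\leqslant\mathscr E(u)-\mathscr E(u_*)\leqslant\frac1{2\ell}\|g(u)\|^2,\qquad u\in\mho,\tag{11}$$
where
$$0<\ell\leqslant L:=\sup_{u\in\mho}\lambda_{\max}(\partial_u^2\mathscr E(u))<+\infty.\tag{12}$$
The hypotheses of [15, Theorem 7] are that $u_k\to u_*$, that (11), (12) hold with a convex $\mho$, and that
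$$\ker\partial_u^2\mathscr E(u_*)=\mathscr T(u_*).\tag{13}$$
Its conclusion is
$$\Delta_k=O(r^k),\qquad\vartheta(u_k)=O(r^{k/2}),\qquad k\to+\infty.\tag{14}$$
Here and below,
$$r:=1-\gamma\frac\ell L,\qquad\gamma:=4f\sigma(1-\sigma)\in(0,1),\qquad\theta:=1-\sqrt{1-\gamma}.\tag{15}$$
The next theorem needs neither (13) nor the convexity of $\mho$.

**Theorem 2** *Suppose the sequence (9) converges to a local minimum $u_*\in\mathbb U_0$ satisfying (11), (12). Let $t>0$ be any number such that*
$$t\leqslant h_{\max},\qquad Lt<1,\qquad Lt\leqslant2f(1-\sigma).\tag{16}$$
*Then, for all large $k$,*
$$s_k\geqslant t,\qquad\Delta_{k+1}\leqslant q\Delta_k,\qquad\text{where } q:=1-\ell t(2-Lt),\tag{17}$$
*and hence $\Delta_k=O(q^k)$ and $\vartheta(u_k)=O(q^{k/2})$. In particular, (14) holds if $Lh_{\max}\geqslant\theta$.* □

**PROOF.** Since $g_k\to0$, the segments $\{u_k-sg_k:0\leqslant s\leqslant h_{\max}\}$ shrink to $u_*$. Let $k$ be large. Taylor's formula gives
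$$\mathscr E(u_k)-\mathscr E(u_k-sg_k)=\big(s-\tfrac12\kappa_k(s)s^2\big)\|g_k\|^2,\tag{18}$$
where $\kappa_k(s)$ is the Rayleigh quotient, in the direction $g_k$, of the Hessian at a point between $u_k$ and $u_k-sg_k$. The Hessian is continuous, satisfies (12), and is positive semi-definite at $u_*$. Therefore $|\kappa_k(s)|\leqslant L$ and $\kappa_k(s)=\kappa_k(0)+o(1)$, uniformly in $s\in[0,h_{\max}]$.

The first trial $h_k=\min(h_{\max},1/|\kappa_k(0)|)$ is at least $t$. By (18), any rejected trial exceeds $2(1-\sigma)/L\geqslant t/f$. Thus $t\leqslant s_k\leqslant1/|\kappa_k(0)|$. For $\kappa:=\kappa_k(s_k)$, this gives $\kappa(s_k+t)\leqslant1+o(1)+Lt\leqslant2$, and so
$$\frac{\Delta_k-\Delta_{k+1}}{\|g_k\|^2}=t-\frac{\kappa t^2}2+(s_k-t)\Big(1-\frac{\kappa(s_k+t)}2\Big)\geqslant t-\frac{Lt^2}2.\tag{19}$$
By (11), $\|g_k\|^2\geqslant2\ell\Delta_k$, which yields (17), and $\vartheta(u_k)^2\leqslant2\Delta_k/\ell$.

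Finally, $1-\gamma\geqslant(2\sigma-1)^2$ implies $\theta=\gamma/(1+\sqrt{1-\gamma})\leqslant\gamma/(2\sigma)=2f(1-\sigma)$. So if $Lh_{\max}\geqslant\theta$, then $t:=\theta/L$ satisfies (16), and $q=r$ because $\theta(2-\theta)=\gamma$. ■

For comparison, the proof in [15] introduces the first index $\mu_k$ with $Lh_kf^{\mu_k}\leqslant2(1-\sigma)$ and derives its Eq. (105) from the index $\mu_k-1$. That index exists only if $Lh_k>2(1-\sigma)$, which forces $Lh_{\max}>\theta$. Theorem 2 thus covers every situation in which that proof is valid.

The classical argument substitutes the lower bound on $s_k$ into (10) and gives the factor
$$1-\frac{2\sigma\ell}L\min\big(Lh_{\max},\,1,\,2f(1-\sigma)\big).$$
This can miss $r$ however large $h_{\max}$ is. For $f=0.9$ and $\sigma=0.1$, it is at best $1-0.2\,\ell/L$, whereas $r=1-0.324\,\ell/L$. The single inequality (19) replaces both this substitution and the additional estimate it would need for steps accepted at the first trial.

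## 6 Small Thresholds for the Stepsize

It remains to consider $Lh_{\max}<\theta$, which is the range in which (14) can fail. Here the algorithm eventually uses a constant step. The upper bound below is the known optimal rate for such steps; see [4, Theorem 3.1] for a global version and [7] for a local asymptotic one. We give a direct proof.

**Theorem 3** *Suppose a nonterminating sequence (9) converges to a local minimum $u_*\in\mathbb U_0$ satisfying (11)–(13), and $h:=h_{\max}<\theta/L$. Then there are constants $M_1,M_2>0$ such that, for all large $k$,*
$$M_1(1-Lh)^{2k}\leqslant\Delta_k\leqslant M_2(1-\ell h)^{2k}.\tag{20}$$
□

**PROOF.** Theorem 2 applies with $t=h$, so $s_k=h$ for large $k$. Let $H_k\preccurlyeq L\mathscr I$ be the mean value of the Hessian over the segment from $u_k$ to $u_{k+1}$. Then
$$g_{k+1}=(\mathscr I-s_kH_k)g_k,\qquad\|g_{k+1}\|\geqslant(1-Lh_{\max})\|g_k\|.\tag{21}$$
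Since $\Delta_k\geqslant\Delta_k-\Delta_{k+1}\geqslant\sigma h\|g_k\|^2$, the lower bound follows.

Put $H:=\partial_u^2\mathscr E(u_*)$ and $\rho_k:=\|u_k-u_*\|$, so that $H_k=H+O(\rho_k)$. If $v$ is a unit eigenvector of $H$ with eigenvalue $\lambda>0$, the second inequality in (11) at $u_*+\tau v$ gives $\lambda\leqslant\lambda^2/\ell$ as $\tau\to0$. The nonzero eigenvalues of $H$ therefore lie in $[\ell,L]$. By (8),
$$\langle g_k,\Lambda_\varphi u_*\rangle=\langle g_k,\Lambda_\varphi(u_*-u_k)\rangle=O(\rho_k\|g_k\|)$$
for each $\varphi$. In view of (13), the component of $g_k$ in $\ker H$ is thus $O(\rho_k\|g_k\|)$, and (21) gives
$$\|g_{k+1}\|\leqslant(1-\ell h)(1+O(\rho_k))\|g_k\|.$$
As $\rho_k\to0$, the gradients decay geometrically, and so does $\rho_k\leqslant h\sum_{j\geqslant k}\|g_j\|$. The product of the factors $1+O(\rho_k)$ is then bounded, whence $\|g_k\|=O((1-\ell h)^k)$. The upper bound now follows from (11). ■

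Together, Theorems 2 and 3 give the corrected form of [15, Theorem 7], valid for every threshold.

**Corollary 4** *Suppose the sequence (9) converges to a local minimum $u_*\in\mathbb U_0$ satisfying (11)–(13). Then (14) holds with $r$ replaced by*
$$\max\big(r,\,(1-\ell h_{\max})_+^2\big).$$
*In particular, (14) holds unchanged if $\ell h_{\max}\geqslant1-\sqrt r$. If $Lh_{\max}<1-\sqrt r$ and the sequence is nonterminating, then $\Delta_k/r^k\to+\infty$.* □

**PROOF.** Use Theorem 2 if $Lh_{\max}\geqslant\theta$, and the upper bound in (20) together with (11) otherwise. The last assertion follows from the lower bound in (20), since $1-\sqrt r\leqslant\theta$. ■

The failure described in the corollary does occur in the control problem.

**Theorem 5** *There is a CQLQG problem with $n=2$ such that, for any $f,\sigma\in(0,1)$ and all sufficiently small $h_{\max}>0$, some sequence (9) converges to a local minimum satisfying (11)–(13) with a convex $\mho$, and yet violates (14).* □

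The proof is given in Appendix A.

## 7 Examples

The first example shows that the condition $\ell h_{\max}\geqslant1-\sqrt r$ cannot be weakened on the basis of smoothness and (11)–(13) alone.

**Example 6** *Consider the cost $\frac12(\ell x^2+Ly^2)$ on $\mathbb R^2$ with the trivial symmetry group. It satisfies (11)–(13) at the origin. Let $\ell h_{\max}<1-\sqrt r$ and $u_0=(1,0)$. The iterates converge to the origin along the first axis, with $x_{k+1}=(1-\ell s_k)x_k$. Hence $\Delta_k\geqslant(1-\ell h_{\max})^{2k}\Delta_0$, and (14) fails.*

This example is not presented as a CQLQG cost. In the range $\ell h_{\max}<1-\sqrt r\leqslant Lh_{\max}$, we make no claim about the failure of (14) for particular quantum plants.

**Example 7** *In [15, Example 9], the parameters are $h_{\max}=1$, $f=0.333$, $\sigma=0.9$, and the reported estimates are $\ell=2.3807\times10^{-7}$ and $L=3.8940\times10^{-5}$. They give $1-\sqrt r\approx3.7\times10^{-4}>Lh_{\max}$. If these estimates are accepted as the constants in (11), (12), then, by Theorem 3, a nonterminating run cannot converge with a factor below $(1-Lh_{\max})^2\approx0.99992$. The factor stated there is $0.9993$.*

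## 8 Conclusion

Under quadratic growth and gradient dominance at the limiting local minimum, the convergence rate of the CQLQG gradient descent algorithm has been obtained from one Taylor formula and a comparison with a constant step. This gives the factor $r$ of [15] for all Armijo parameters when $Lh_{\max}\geqslant\theta$. With the nondegeneracy condition (13), the factor remains valid whenever $\ell h_{\max}\geqslant1-\sqrt r$. The unrestricted statement is false. As in [15], convergence of the iterates is a hypothesis of the rate estimates.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

[2] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, 16:1–3, 1966.

[3] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

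[4] D. Cortild and L. Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. arXiv:2612.26582, 2026.

[5] M. R. James, H. I. Nurdin and I. R. Petersen. $H^\infty$ control of linear quantum stochastic systems. *IEEE Trans. Automat. Control*, 53:1787–1803, 2008.

[6] H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

[7] S. Kassing and T. Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: a geometric approach. arXiv:2605.14663, 2026 (cited as described in [4]).

[8] H. Kwakernaak and R. Sivan. *Linear Optimal Control Systems*. Wiley, 1972.

[9] H. I. Nurdin, M. R. James and I. R. Petersen. Coherent quantum LQG control. *Automatica*, 45:1837–1846, 2009.

[10] E. Polak. *Optimization: Algorithms and Consistent Approximations*. Springer, 1997.

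[11] B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 3:864–878, 1963.

[12] M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.*, 21:155–167, 2002.

[13] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

[14] A. Kh. Sichani, I. G. Vladimirov and I. R. Petersen. A gradient descent approach to optimal coherent quantum LQG controller design. arXiv:1502.00274, 2015.

[15] A. Kh. Sichani, I. G. Vladimirov and I. R. Petersen. A numerical approach to optimal coherent quantum LQG controller design using gradient descent. arXiv:1609.07590v1, 2016. All our statements about this work refer to this version; a journal version appeared in *Automatica*, 85, 2017.

[16] O. Smee, F. Roosta and S. J. Wright. First-ish order methods: Hessian-aware scalings of gradient descent. arXiv:2502.03701, 2025.

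[17] I. G. Vladimirov and I. R. Petersen. A quasi-separation principle and Newton-like scheme for coherent quantum LQG control. arXiv:1010.3125, 2010.

## A Constructing the counterexample in Theorem 5

We obtain a minimum satisfying (11)–(13) by perturbing a classical Kalman filter [8], and then start the algorithm nearby.

*The plant.* Let $n=m_2=p_1=p_2=2$, $m_1=6$, $\Theta_1=\mathbf J$ and, for a parameter $\varepsilon>0$,
$$A=-\tfrac12I_2,\qquad B=\begin{bmatrix}-I_2&I_2&\mathrm{diag}(1,-1)\end{bmatrix},\qquad D=\begin{bmatrix}I_2&0&0\end{bmatrix},$$
$$C=d=F=I_2,\qquad E=0,\qquad G=\varepsilon^{-1}I_2 .$$
Every $(2\times2)$-matrix $M$ satisfies $M\mathbf JM^{\mathrm T}=(\det M)\mathbf J$. Hence $BJ_1B^{\mathrm T}=\mathbf J$ and $BJ_1D^{\mathrm T}=-\mathbf J$, which verifies (3). For the same reason, $\Sigma$ is symplectic if and only if $\det\Sigma=1$.

*Coordinates.* Every $u$ with $\det b>0$ has a unique representation $u=\mathfrak S_\Sigma(R,\varepsilon\beta I_2,e)$ with $\beta>0$, in which $\Sigma=b/\sqrt{\det b}$. Thus $\Sigma$ and $v:=(R,\beta,e)$ are smooth coordinates, and the orbits are the sets $v=\mathrm{const}$. The cost is a function $\Phi_\varepsilon(v)$, given by (6) with
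$$\mathscr A=\begin{bmatrix}-\frac12I_2&0\\ e&a\end{bmatrix},\qquad\mathscr B=\begin{bmatrix}B&0\\ eD&\varepsilon\beta I_2\end{bmatrix},\qquad\mathscr C=\begin{bmatrix}I_2&-\beta I_2\end{bmatrix},$$
$$a=2\mathbf JR-\tfrac12(\det e+\varepsilon^2\beta^2)I_2 .$$
These formulas define a smooth function of $(\varepsilon,v)$ wherever $a$ is Hurwitz, including at $\varepsilon=0$.

*The limit $\varepsilon=0$.* Put $K:=\beta e$. The matrix $2\mathbf JR$ ranges over all traceless matrices, while $\mathrm{Tr}\,a=-\det e$ and $\beta^2=-\det K/\mathrm{Tr}\,a$. So $v\mapsto(a,K)$ is a diffeomorphism from $\{\beta>0,\ \det e>0\}$ onto $\{\mathrm{Tr}\,a<0,\ \det K>0\}$. In terms of the $\mathscr H_2$-norm, $2\Phi_0=\|X-WY\|_2^2$, where
$$X(z):=\frac B{z+\frac12},\qquad Y:=X+D,\qquad W(z):=(zI_2-a)^{-1}K .$$
At $(a,K)=(-\frac32I_2,I_2)$, the filter is $W_*=I_2/(z+\frac32)$, and its error is $T:=X-W_*Y=(B-D)/(z+\frac32)$. Using $BB^{\mathrm T}=3I_2$, $BD^{\mathrm T}=-I_2$ and $DD^{\mathrm T}=I_2$, we find on the imaginary axis that
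$$YT^*=\frac2{z+\frac12}I_2,\qquad YY^*=\frac{|z+\frac32|^2}{|z+\frac12|^2}I_2\succcurlyeq I_2 .$$
The function $\mathrm{Tr}((W-W_*)YT^*)$ therefore extends analytically to the right half-plane and is $O(|z|^{-2})$. Its integral over the imaginary axis vanishes, so that
$$2\Phi_0=\|T\|_2^2+\|(W-W_*)Y\|_2^2\geqslant\|T\|_2^2+\|W-W_*\|_2^2,$$
with equality at $W=W_*$. The first variation of $W$ at this point is $(z+\frac32)^{-2}\delta a+(z+\frac32)^{-1}\delta K$, which vanishes only if $\delta a=\delta K=0$. Hence $\Phi_0$ has a minimum there with a positive definite Hessian.

*Verification of (11)–(13).* By the implicit function theorem, we can fix $\varepsilon>0$ so small that $\Phi_\varepsilon$ has a stationary point $v_*$, with $\beta>0$ and $a$ Hurwitz, at which its Hessian is positive definite. Every point of the orbit $v=v_*$ is then a local minimum of $\mathscr E$ satisfying (13).

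Let $\bar u$ be one such point. Near $\bar u$, both $\mathscr E(u)-\mathscr E(\bar u)$ and $\|g(u)\|^2$ are bounded above and below by positive multiples of $\|v-v_*\|^2$, and the distance to the orbit is $O(\|v-v_*\|)$. Consequently, (11) and (12) hold with some $\ell$, $L$ on a small open ball $\mho$ of radius $2\delta$ about $\bar u$, whose closure lies in $\mathbb U_0$. None of these objects depends on $h_{\max}$. Take any $h_{\max}>0$ such that
$$Lh_{\max}<1-\sqrt r,\qquad h_{\max}\sup_\mho\|g\|\leqslant\delta.\tag{A1}$$

*A convergent sequence.* We use the Łojasiewicz length estimate; cf. [1]. With $\Delta_k=\mathscr E(u_k)-\mathscr E(\bar u)$, choose $u_0$ off the orbit and so close to $\bar u$ that
$$\|u_0-\bar u\|+\sigma^{-1}\sqrt{2\Delta_0/\ell}<\delta.\tag{A2}$$
Suppose $u_0,\ldots,u_k$ are at distance less than $\delta$ from $\bar u$ and have nonzero gradients. Then $u_{k+1}\in\mho$ by (A1). Also $g_{k+1}\ne0$ by (21), whose derivation needs only $s_k\leqslant h_{\max}$ and a segment in $\mho$. For $j\leqslant k$, the relations (10) and (11) give
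$$\sqrt{\Delta_j}-\sqrt{\Delta_{j+1}}\geqslant\frac{\sigma s_j\|g_j\|^2}{2\sqrt{\Delta_j}}\geqslant\sigma\sqrt{\ell/2}\,\|u_{j+1}-u_j\| .$$
Summing over $j$ and using (A2) shows that $\|u_{k+1}-\bar u\|<\delta$.

By induction, the sequence is nonterminating and has finite length, so it converges to some $u_*\in\mho$. This point is stationary by Theorem 1 and therefore lies on the orbit $v=v_*$. It is thus a local minimum satisfying (11)–(13) with the same convex $\mho$ and the same $\ell$, $L$. By (A1) and Corollary 4, $\Delta_k/r^k\to+\infty$. ■
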